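\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{Sharp Conditions for Strong Stochastic Equicontinuity in Nonlinear Time Series Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I determine which bracketing numbers, coupling rates, and moment orders $Q$ guarantee that the empirical process of a nonlinear time series is stochastically equicontinuous in $Q$th mean. The criterion has two parts: an entropy integral, and a condition that rules out rare but persistent shocks. Sufficiency follows from a Fuk--Nagaev inequality for the modulus of continuity, and counterexamples show that neither part can be weakened. The results cover bounded function classes under polynomial, stretched exponential, and geometric decay of dependence, and need neither mixing nor continuity.
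\end{abstract}

\section{Introduction}

Limit theory for estimators with non-smooth criteria rests on bounds for the oscillations of an empirical process. Hagemann (2014) obtains such bounds for time series
\begin{equation}\label{eq:model}
\xi_i=\xi(\varepsilon_i,\varepsilon_{i-1},\dots),
\end{equation}
where the innovations $\varepsilon_i$ are iid and $\xi$ is measurable. Following Wu (2005), he measures dependence by the effect of redrawing the remote innovations. His Theorem 1 shows that moments of the modulus of continuity vanish asymptotically if this effect decays geometrically and the bracketing numbers $N(x)$ grow at most polynomially. Dehling, Durieu, and Tusche (2014) place dependence conditions on the brackets alone, but also require polynomial growth.

Larger classes have been treated under additional structure. Phandoidaen and Richter (2022a) study H\"older classes and, under geometric decay, need the integral $\int_0^1\log(1/x)\sqrt{\log N(x)}\,dx$ to converge. Phandoidaen and Richter (2022b) move the H\"older condition to one-step conditional moments, at the price of a further factor $\sqrt{\log(1/x)}\log\log(1/x)$. Both papers also allow polynomial decay, unbounded functions, and local stationarity. Chen and Wu (2018) give tail bounds with a polynomial term for linear processes. Under mixing, the bracketing theorem of Ossiander (1987) has been extended by Doukhan, Massart, and Rio (1995) and by Dedecker, Kroll, Merlev\`ede, and Wendler (2026). The latter use the weight $\log^2(1/x)$ under geometric strong mixing. Processes of the form \eqref{eq:model}, however, need not be mixing.

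This paper gives the exact trade-off between complexity, dependence, and moments when only coupling bounds for individual brackets are available. For a family of rates that includes polynomial, stretched exponential, and geometric decay, Theorem~\ref{thm:main} states conditions that are sufficient for Hagemann's conclusion and, over all models with the given rate and bracketing numbers, necessary. An entropy integral is not enough in general. A second condition is needed, and it determines the admissible moments and, for polynomial and stretched exponential decay, the admissible size of the class. The main tool is the finite-sample inequality in Theorem~\ref{thm:tail}. Under Hagemann's own dependence assumption it allows exponentially large classes and replaces polynomial moments by Gaussian ones. Proposition~\ref{prop:ind} gives the sharp threshold for classes of indicator functions under polynomial decay. I consider only stationary series and bounded classes.

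Throughout, $\|\cdot\|_p$ is the $L^p$ norm, and stars on $\Pb$ and $\E$ indicate outer probability and outer expectation. All proofs are in the Appendix.

\section{Strong Stochastic Equicontinuity in Nonlinear Time Series Models}

Let $\F$ be a uniformly bounded class of measurable functions. After an affine transformation we may suppose that they take values in $[0,1]$. Put $\nu_nf=n^{-1/2}\sum_{i=1}^n(f(\xi_i)-\E f(\xi_0))$, $\rho(f)=\|f(\xi_0)\|_2$, and
\[
\omega_n(\delta)=\sup_{f,g\in\F:\,\rho(f-g)\le\delta}|\nu_n(f-g)|.
\]
\emph{Stochastic equicontinuity} means that $\lim_{\delta\to0}\limsup_{n}\Pb^*(\omega_n(\delta)>\eta)=0$ for every $\eta>0$. Its strong form of order $Q>0$ is
\begin{equation}\label{eq:strong}
\lim_{\delta\to0}\limsup_{n\to\infty}\E^*\omega_n(\delta)^Q=0.
\end{equation}
Two examples show where geometric decay and polynomial growth are restrictive.

\begin{example}[Quantile regression]
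Let $\xi_i=(U_i,V_i)$ with $V_i\in\mathbb R^d$. The non-smooth part of the quantile regression score is $1\{U_i\le V_i^\top\vartheta\}$. This class is small, but if the data are moving averages with polynomially decaying coefficients, the effect of remote innovations need not decay geometrically.
\end{example}

\begin{example}[Convex sets]
Excess mass estimators of a convex density level set in the plane maximize a criterion over all convex sets. The indicators of these sets are discontinuous and have exponentially growing bracketing numbers.
\end{example}

Let $(\varepsilon_i^*)$ be an independent copy of $(\varepsilon_i)$ and set
\[
\xi_m'=\xi(\varepsilon_m,\dots,\varepsilon_1,\varepsilon_0^*,\varepsilon_{-1}^*,\dots).
\]
A bracket $[l,u]$, with measurable endpoints $0\le l\le u\le1$, is the set of functions between $l$ and $u$. Fix $p\ge1$ and nonincreasing functions $N\colon(0,1]\to[1,\infty)$ and $\theta\colon[1,\infty)\to(0,1]$.

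\begin{assumption}\label{as}
There is a constant $A\ge1$ such that, for every $x\in(0,1]$,
\begin{enumerate}
\item[(i)] $\F$ is covered by at most $AN(x)$ brackets $[l,u]$ with $\rho(u-l)\le x$, and
\item[(ii)] each endpoint $h$ of these brackets satisfies $\|h(\xi_m)-h(\xi_m')\|_p\le A\theta(m)$ for $m=1,2,\dots$.
\end{enumerate}
\end{assumption}

\begin{remarks}
(i) Hagemann (2014) works with centers $f_k$ and bounding functions $b_k$ whose coupling coefficients are $O(\alpha^m)$. Truncating $f_k\pm b_k$ to $[0,1]$ gives Assumption~\ref{as} with a geometric $\theta$ and with $N(x)$ equal to his bracketing number at $x/2$. By boundedness, any $p$ can be used after a change of $\alpha$. His condition $\int_0^1x^{-\gamma/(2+\gamma)}N(x)^{1/Q}dx<\infty$ forces $N(x)=O(x^{-Q})$.

(ii) I read his $O(\alpha^m)$ as uniform in the size of the brackets, which is how it is used in his Lemma 1. Such uniformity cannot simply be dropped. The Appendix gives a class with $N(x)=x^{-2}$ that is not stochastically equicontinuous, although its members vanish almost surely and each endpoint depends on finitely many innovations.
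\end{remarks}

Call $\theta$ \emph{regular} if it is continuous and strictly decreasing, $\theta(1)=1$, $\log\theta$ is convex, and there are $K\ge1$ and $a>1/2$ with
\begin{equation}\label{eq:reg}
\theta(rm)\le Kr^{-a}\theta(m)\qquad\text{for all }r,m\ge1.
\end{equation}
The rates $m^{-a}$ with $a>1/2$ and $\exp(-b(m^\beta-1))$ with $b>0$ and $0<\beta\le1$ are regular. The inverse $M=\theta^{-1}$ gives the number of innovations needed to approximate an endpoint to a given accuracy. Define
\[
H(x)=1+\log N(x),\qquad \sigma(x)=x\sqrt{M(x)},\qquad J(\delta)=\int_0^\delta\sqrt{M(x)H(x)}\,dx,
\]
and consider the conditions
\begin{align}
&J(1)<\infty,\label{eq:J}\\
&N(\lambda/\sqrt n)\bigl(\sqrt n\,\theta(n)\bigr)^p\to0&&\text{for every }\lambda>0,\label{eq:R0}\\
&n^{Q/2}\theta(n)^p\int_{\lambda/\sqrt n}^1x^{Q-p-1}N(x)\,dx\to0&&\text{for every }\lambda>0.\label{eq:RQ}
\end{align}
A \emph{model} is a series \eqref{eq:model} together with a class $\F$.

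\begin{theorem}\label{thm:main}
Let $p>2$ and $Q>0$, and let $\theta$ be regular.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as}, conditions \eqref{eq:J} and \eqref{eq:R0} imply stochastic equicontinuity, and conditions \eqref{eq:J} and \eqref{eq:RQ} imply \eqref{eq:strong}.
\item[(ii)] Let $N$ be unbounded. If \eqref{eq:J} or \eqref{eq:R0} fails, some model satisfies Assumption~\ref{as} and is not stochastically equicontinuous. If \eqref{eq:RQ} fails and $Q\ne p$, some model satisfies Assumption~\ref{as} and violates \eqref{eq:strong}. The same is true for $Q=p$ if $x^vN(x)$ is nonincreasing for some $v>0$.
\end{enumerate}
\end{theorem}

\begin{remarks}
(i) Condition \eqref{eq:J} controls the Gaussian fluctuations. Condition \eqref{eq:R0} concerns a different event. Assumption~\ref{as} allows a function to be displaced by an amount $x$ for most of the sample with probability about $(\theta(n)/x)^p$, and about $N(x)$ functions can do so independently. This affects $\nu_n$ once $x$ is of order $n^{-1/2}$. Condition \eqref{eq:RQ} adds up the contributions of such events to the $Q$th moment.

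(ii) Necessity refers to the family of all models that satisfy Assumption~\ref{as}. A model with more structure can be equicontinuous when \eqref{eq:R0} fails. This is why the H\"older classes of Phandoidaen and Richter (2022a) may be exponentially large under polynomial decay.
\end{remarks}

For the usual rates the criterion is explicit.

\begin{corollary}\label{cor}
Let $p>2$ and let $N$ be unbounded. Then \eqref{eq:strong} holds in all models that satisfy Assumption~\ref{as} if and only if
\begin{enumerate}
\item[(i)] $2ap>\max\{Q,p+v\}$, when $\theta(m)=m^{-a}$ with $a>1/2$ and $N(x)=x^{-v}$;
\item[(ii)] $\log N(x)=o(x^{-2\beta})$ as $x\to0$, when $\theta(m)=\exp(-b(m^\beta-1))$ with $0<\beta<1$;
\item[(iii)] $\int_0^1\sqrt{\log(1/x)\log N(x)}\,dx<\infty$, when $\theta$ is as in (ii) with $\beta=1$.
\end{enumerate}
Under the condition in (ii) or (iii), each such model has a $c>0$ for which
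\begin{equation}\label{eq:exp}
\lim_{\delta\to0}\limsup_{n\to\infty}\E^*\exp\bigl(c\,\omega_n(\delta)^{2\beta}\bigr)=1.
\end{equation}
The power $2\beta$ cannot be increased in general.
\end{corollary}

Part (iii) contains Theorem 1 of Hagemann (2014). It admits $N(x)=\exp(x^{-v})$ for every $v<2$ and strengthens the conclusion to \eqref{eq:exp}.

The positive statements above all come from one inequality. Let
\[
\Pi(m,\lambda)=N(\lambda/\sqrt m)\bigl(\sqrt m\,\theta(m)/\lambda\bigr)^p\qquad\text{for real }m\ge\max\{1,\lambda^2\},
\]
and let $\Pi(m,\lambda)=0$ otherwise.

\begin{theorem}\label{thm:tail}
Suppose Assumption~\ref{as} holds with $p>2$ and regular $\theta$. There are constants $C,\kappa>0$, depending only on $A$, $p$, $K$, and $a$, such that
\[
\Pb^*\bigl(\omega_n(\delta)>C\lambda\bigr)\le C\exp\Bigl(-\frac{\lambda^2}{\sigma(\delta)^2}\Bigr)+C\max_{s=0,1,\dots}2^{-\kappa s}\,\Pi(4^{-s}n,\lambda)
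\]
whenever $n\ge1$, $0<\delta\le1$, and $J(\delta)\le\lambda\le\delta^2\sqrt n$.
\end{theorem}

The proof uses truncated chaining in the tradition of Ossiander (1987), and telescoping conditional expectations as in the Nagaev inequality of Liu, Xiao, and Wu (2013). The additional step concerns the times at which a bracket is far from its finite-memory approximation. At those times the proof falls back on a coarser bracket, and Lemma~\ref{lem:slow} bounds the total width of the coarser bracket over this random set of times. As a result, $N$ enters $\Pi$ to the first power and without logarithmic factors, which is what is needed to match the counterexamples.

For indicator functions it is more efficient to measure both width and dependence in $L^1$. With polynomial rates, the threshold of Corollary~\ref{cor}(i) survives this weakening.

\begin{proposition}\label{prop:ind}
Let $p\ge1$, $v\ge1$, $a>0$, and $Q>0$. Consider Assumption~\ref{as} with $N(x)=x^{-v}$ and $\theta(m)=m^{-a}$, and with $\rho(u-l)\le x$ weakened to $\E(u-l)(\xi_0)\le x$. Then \eqref{eq:strong} holds in all such models if and only if $2ap>\max\{Q,p+v\}$. For $p=1$ the condition remains necessary among classes of indicator functions.
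\end{proposition}

To verify Assumption~\ref{as}(ii) in the examples, I use the argument behind Proposition 1 of Hagemann (2014). Let $h$ be the indicator of a set, and suppose $\xi_0$ is within distance $\eta$ of its boundary with probability at most $C\eta$ for all $\eta>0$. Markov's inequality gives $\E|h(\xi_m)-h(\xi_m')|\le C\eta+\eta^{-r}\|\xi_m-\xi_m'\|_r^r$ for $r>0$, and therefore
\begin{equation}\label{eq:bdry}
\|h(\xi_m)-h(\xi_m')\|_p^p\le(C+1)\|\xi_m-\xi_m'\|_r^{r/(1+r)}.
\end{equation}

\begin{example}[Quantile regression, continued]
Let $V_i$ and the parameter set be bounded, and let $U_i$ have a bounded conditional density given $V_i$. With a grid of points $\vartheta_k$ and a small $c>0$, the functions $1\{U_i\le V_i^\top\vartheta_k\pm cx\}$ form $O(x^{-d})$ brackets of $L^1$ width at most $x$, and \eqref{eq:bdry} holds for them uniformly. If $\|\xi_m-\xi_m'\|_r=O(m^{-b})$, Proposition~\ref{prop:ind} with $p=1$ yields \eqref{eq:strong} whenever $2br/(1+r)>\max\{Q,1+d\}$.
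\end{example}

\begin{example}[Convex sets, continued]
Let $\xi_0$ have a bounded density on the unit square. The convex subsets of the square are covered by $\exp(O(1/x))$ brackets of $\rho$-width $x$, formed from inner and outer parallel sets (van der Vaart and Wellner, 1996, Corollary 2.7.9 and its proof). These sets are convex, so \eqref{eq:bdry} again holds uniformly. If $\|\xi_m-\xi_m'\|_r=O(\exp(-bm^\beta))$ with $1/2<\beta\le1$, Corollary~\ref{cor} gives \eqref{eq:exp}.
\end{example}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Chen, L. and W. B. Wu (2018). Concentration inequalities for empirical processes of linear time series. \emph{Journal of Machine Learning Research} 18, 1--46.
\item Dedecker, J., M. Kroll, F. Merlev\`ede, and M. Wendler (2026). The empirical process of strongly mixing data. arXiv:2612.26461.
\item Dehling, H., O. Durieu, and M. Tusche (2014). Approximating class approach for empirical processes of dependent sequences indexed by functions. \emph{Bernoulli} 20, 1372--1403.
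\item Doukhan, P., P. Massart, and E. Rio (1995). Invariance principles for absolutely regular empirical processes. \emph{Annales de l'Institut Henri Poincar\'e (B)} 31, 393--427.
\item Hagemann, A. (2014). Stochastic equicontinuity in nonlinear time series models. \emph{Econometrics Journal} 17, 188--196. arXiv:1206.2385.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.
\item Liu, W., H. Xiao, and W. B. Wu (2013). Probability and moment inequalities under dependence. \emph{Statistica Sinica} 23, 1257--1272.
\item Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Annals of Probability} 15, 897--919.
\item Phandoidaen, N. and S. Richter (2022a). Empirical process theory for locally stationary processes. \emph{Bernoulli} 28, 453--480.
\item Phandoidaen, N. and S. Richter (2022b). Empirical process theory for nonsmooth functions under functional dependence. \emph{Electronic Journal of Statistics} 16, 3385--3429.
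\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. \emph{Proceedings of the National Academy of Sciences} 102, 14150--14154.
\end{list}

\appendix
\section*{Appendix}
\section{Proofs}

The symbol $\lesssim$ denotes inequality up to a constant that depends only on the fixed parameters. For regular $\theta$, condition \eqref{eq:reg} gives $M(x/r)\le(Kr)^{1/a}M(x)$ for $r\ge1$. Hence
\begin{equation}\label{eq:sigma}
\sigma(x/r)\le Kr^{-(1-1/(2a))}\sigma(x),
\end{equation}
so a sum of $\sigma$ over dyadic scales below $x$ is $\lesssim\sigma(x)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\Phi$ be continuous and nondecreasing on $[0,\infty)$, with $\Phi(0)=0$ and $\int e^{-z^2}d\Phi(z)<\infty$. Suppose that \eqref{eq:J} holds and that
\begin{equation}\label{eq:Phi}
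I(m,\lambda):=\int_\lambda^\infty\Pi(m,z)\,d\Phi(z)\to0\quad\text{as }m\to\infty,\text{ for every }\lambda>0.
\end{equation}
Fix $\lambda>0$ and take $\delta$ with $J(\delta)\le\lambda$. To bound $\Pb^*(\omega_n(\delta)>Cz)$, apply Theorem~\ref{thm:tail} with $\delta$ when $\lambda\le z\le\delta^2\sqrt n$, and with $1$ in place of $\delta$ when $\delta^2\sqrt n<z\le\sqrt n$. The latter is permitted for large $n$. For $z>\sqrt n$ the probability is zero, since $\omega_n\le2\sqrt n$ and we may take $C\ge2$. Integration gives
\begin{multline*}
\E^*\Phi(\omega_n(\delta)/C)\le\Phi(\lambda)+C\int_\lambda^\infty e^{-z^2/\sigma(\delta)^2}d\Phi(z)\\
+C\int_{\delta^2\sqrt n}^\infty e^{-z^2}d\Phi(z)+C\sum_{s\ge0}2^{-\kappa s}I(4^{-s}n,\lambda).
\end{multline*}
The function $I(\cdot,\lambda)$ is bounded, so the last two terms vanish as $n\to\infty$ by dominated convergence. Let $\delta\to0$, so that $\sigma(\delta)\to0$, and then $\lambda\to0$. This yields
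\begin{equation}\label{eq:Phiconc}
\lim_{\delta\to0}\limsup_{n\to\infty}\E^*\Phi(\omega_n(\delta)/C)=0.
\end{equation}

Conditions \eqref{eq:R0} and \eqref{eq:RQ} extend from integer to real $n$: compare $(m,\lambda)$ with $(\lfloor m\rfloor,\lambda/\sqrt2)$. Under \eqref{eq:R0}, take $\Phi(z)=z\wedge1$, for which $I(m,\lambda)\le\Pi(m,\lambda)$. Under \eqref{eq:RQ}, take $\Phi(z)=z^Q$. The substitution $z=x\sqrt n$ shows that the expression in \eqref{eq:RQ} equals $\int_\lambda^\infty z^{Q-1}\Pi(n,z)\,dz$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{First construction: \eqref{eq:J} fails.} Define integers $d_k\ge0$ by $d_1+\dots+d_k=\lfloor\log_2N(2^{-k})\rfloor$. By \eqref{eq:sigma},
\[
J(1)\lesssim\sum_{k\ge1}\sigma(2^{-k})\Bigl(1+\sum_{j\le k}\sqrt{d_j}\Bigr)\lesssim1+\sum_{k\ge1}\sigma(2^{-k})\sqrt{d_k},
\]
so the last series diverges. Indices with $d_k=0$ are omitted in what follows.

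For each $k$, let $\varepsilon_i$ contain a uniform mark in $[0,1]$ and a label that is uniform on the $2d_k$ signed coordinate vectors of $\mathbb R^{d_k}$, all independent. Put $m_k=\lceil M(2^{-k})\rceil$, and let $X_{k,i}$ be the $k$th label at the time in $(i-m_k,i]$ with the largest $k$th mark. Take $\xi_i=(X_{k,i})_k$ and
\[
f_\alpha(\xi_i)=\tfrac12+\sum_{k\ge1}2^{-k-2}\alpha_k^\top X_{k,i},\qquad\alpha_k\in\{0,1\}^{d_k}.
\]
For $2^{-k-1}<x\le2^{-k}$, stop the series after term $k$ and add $\pm2^{-k-2}$. This gives at most $N(x)$ brackets of width less than $x$. The coordinate $X_{k,m}$ is unchanged in $\xi_m'$ unless $2^{-k}<\theta(m)$, so every endpoint changes by at most $\theta(m)$. Thus Assumption~\ref{as} holds.

Two windows at lag $j$, $|j|<m_k$, select the same time with probability $(m_k-|j|)/(m_k+|j|)$. Each coordinate of $X_{k,i}$ therefore has long-run variance at least $m_k/(2d_k)$. Given $\delta$, take $k_0$ with $2^{-k_0}\le\delta$ and any $k_1>k_0$. Compare $f_\alpha$ with $f_0$ and maximize over $\alpha$ supported on $k_0<k\le k_1$. By the central limit theorem for finitely dependent sequences, this lower bound for $\omega_n(\delta)$ converges in law to
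\[
W=\sum_{k_0<k\le k_1}2^{-k-2}\sum_{j\le d_k}\max\{Z_{k,j},0\},
\]
where $Z_{k,j}$ is centered normal with variance at least $m_k/(2d_k)$. We have $\E W\gtrsim\sum_{k_0<k\le k_1}\sigma(2^{-k})\sqrt{d_k}$, so $\E W\ge2$ for large $k_1$. Minkowski's inequality gives $\|W\|_2\le2\E W$, and the Paley--Zygmund inequality gives $\Pb(W>1)\ge1/16$. Hence $\liminf_n\Pb^*(\omega_n(\delta)>1)\ge1/16$ for every $\delta$.

\emph{Second construction: \eqref{eq:R0} or \eqref{eq:RQ} fails.} Choose $\lambda$ and integers $n_k\uparrow\infty$ along which the relevant expression is bounded away from zero. Put $y_k=\lambda/\sqrt{n_k}$. Since $\sqrt n\,\theta(n)\to0$ and $N$ is unbounded, we can thin the sequence so that
\[
4\theta(n_k)\le y_k\le1,\qquad\theta(n_{k+1})\le\theta(n_k)/2,\qquad N(y_{k+1})\ge2N(y_k).
\]
Let $z_j=\sup\{x\le1:N(x)\ge j\}$. For $1\le j\le N(y_k)$, take amplitudes $z_{kj}\in[y_k,z_j]$, to be specified below, and put $\pi_{kj}=(\theta(n_k)/z_{kj})^p\le1/4$. Let $\varepsilon_i$ consist of independent Bernoulli variables $\zeta_{kj,i}$ with means $\pi_{kj}/n_k$. Let $\xi_i$ have the coordinates
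\[
f_{kj}(\xi_i)=z_{kj}\max_{i-n_k<r\le i}\zeta_{kj,r},
\]
and let $\F$ consist of these coordinate functions and zero. Then $\|f_{kj}(\xi_0)\|_p\le\theta(n_k)$ and $\|f_{kj}(\xi_m)-f_{kj}(\xi_m')\|_p\le2\theta(n_k)1\{m<n_k\}$.

At width $x$, use three kinds of brackets. Each $f_{kj}$ with $\theta(n_k)>x/2$ is its own bracket. These $k$ have $y_k>x$, so there are at most $2N(x)$ such functions. For each of the at most $N(x)$ indices $j$ with $z_j>x$, use $[0,\sup_kf_{kj}]$, with the supremum over the remaining $k$. Its $L^p$ width is at most $x$, and its coupling coefficient is at most $\sum_{k:n_k>m}2\theta(n_k)\le4\theta(m)$. All other functions lie in $[0,x]$. Assumption~\ref{as} therefore holds with $A=4$.

Let $E_{kj}$ be the event that $\zeta_{kj,i}=1$ for some $1\le i\le\lceil n_k/2\rceil$. These events are independent and $\Pb(E_{kj})\ge\pi_{kj}/4$. On $E_{kj}$ we have $f_{kj}(\xi_i)=z_{kj}$ for at least half of the times $i\le n_k$. Also $\max_j\rho(f_{kj})\to0$. So for each $\delta$ and all large $k$,
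\begin{equation}\label{eq:lower}
\omega_{n_k}(\delta)\ge W_k:=\tfrac14\sqrt{n_k}\,\max_jz_{kj}1_{E_{kj}}.
\end{equation}

If \eqref{eq:R0} fails, take $z_{kj}=y_k$. Then $\Pb(W_k\ge\lambda/4)\ge1-\exp(-\Pi(n_k,\lambda)/8)$, and stochastic equicontinuity fails.

If \eqref{eq:RQ} fails and $Q>p$, take $z_{kj}=z_j$. When $\Pb(\bigcup_jE_{kj})\ge1/2$, we have $\E W_k^Q\ge(\lambda/4)^Q/2$. Otherwise, the probability that $E_{kj}$ is the only one of these events to occur is at least $\Pb(E_{kj})/2$, and
\[
\E W_k^Q\gtrsim n_k^{Q/2}\theta(n_k)^p\sum_{j\le N(y_k)}z_j^{Q-p}\gtrsim n_k^{Q/2}\theta(n_k)^p\int_{y_k}^1x^{Q-p-1}N(x)\,dx.
\]
The last step holds because $z_j\ge x$ for all $j\le N(x)$. In both cases $\E W_k^Q$ is bounded away from zero, so \eqref{eq:strong} fails.

Finally, $\Pi(n,z)\le(\lambda/z)^p\Pi(n,\lambda)$ for $z\ge\lambda$, and the power improves to $p+v$ if $x^vN(x)$ is nonincreasing. In the remaining cases \eqref{eq:R0} therefore implies \eqref{eq:RQ}, and a failure of \eqref{eq:RQ} is a failure of \eqref{eq:R0}.
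\end{proof}

\begin{proof}[Counterexample for Remark (ii) after Assumption~\ref{as}]
Use the series from the first construction with $d_k=1$ and $m_k=8^k$. Let $\F$ consist of the indicators of single points of $\{-1,1\}^{\mathbb N}$, each of which vanishes almost surely. The cylinders on the first $k$ coordinates give $2^k$ brackets of width $2^{-k/2}$, and each depends on finitely many innovations. For $n=8^j$, all coordinates $k>j$ are constant over the sample with probability at least $1-\sum_{k>j}2n/m_k=5/7$. The sample then takes at most $2^j$ values, so $\omega_n(\delta)\ge2^{-j}\sqrt n=2^{j/2}$ for every $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In case (i), \eqref{eq:J} always holds. The expression in \eqref{eq:RQ} has order $n^{\max\{Q,p+v\}/2-ap}$, with an extra factor $\log n$ if $Q=p+v$. Now apply Theorem~\ref{thm:main}.

In the other cases, $M(x)=(1+b^{-1}\log(1/x))^{1/\beta}$, and \eqref{eq:R0} is equivalent to $\log N(x)=o(x^{-2\beta})$. For $\beta<1$ this implies \eqref{eq:J}. For $\beta=1$ it follows from \eqref{eq:J}, because $x^2H(x)\le J(x)^2$, and \eqref{eq:J} is equivalent to the condition in (iii). Theorem~\ref{thm:main}(ii) gives necessity.

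When the conditions hold, $\Pi(m,\lambda)=O(\exp(-bm^\beta))$. Take $\Phi(z)=\exp(c'z^{2\beta})-1$ with $0<c'<b\wedge1$. Then $I(m,\lambda)\le\Pi(m,\lambda)\exp(c'm^\beta)\to0$, so \eqref{eq:Phiconc} yields \eqref{eq:exp}, and hence \eqref{eq:strong} for all $Q$. Lastly, the second construction with $z_{kj}=z_j$ satisfies Assumption~\ref{as} for any sufficiently sparse $(n_k)$. Since $z_1=1$, \eqref{eq:lower} gives $\Pb(\omega_{n_k}(\delta)\ge\sqrt{n_k}/4)\ge\theta(n_k)^p/4$, which rules out every power above $2\beta$.
\end{proof}

For real $m\ge1$, say that a sequence $(Y_i)$ has \emph{memory} $m$ if $Y_i$ is a fixed measurable function of $\varepsilon_i,\dots,\varepsilon_{i-\lceil m\rceil+1}$. Let $h_i^{[m]}$ be obtained from $h(\xi_i)$ by integrating out all other innovations. This operation preserves order. By Jensen's inequality, every endpoint $h$ satisfies
\begin{equation}\label{eq:approx}
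\|h(\xi_i)-h_i^{[m]}\|_p\le A\theta(m).
\end{equation}
The next proof uses Lemmas~\ref{lem:bern} and~\ref{lem:slow}, which are stated after it. I suppress the time index where possible, and $\sum_i$ runs over $1\le i\le n$.

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Fix $\kappa\in(0,1/2]$ so small that $\mu:=2(1+\kappa)^2/p<1$, and put $q=2(1+\kappa)$. Then $2<q<p$, $p\mu/q=1+\kappa$, and $p\mu\ge2+4\kappa$.

\emph{Step 1: Scales.} Let $x=\lambda/\sqrt n\le\delta^2$, and let $S$ be the largest integer with $2^Sx\le\delta$. If $S=0$, then $x>1/4$ and $\omega_n(\delta)\le8\lambda$. So assume $S\ge1$. For $0\le s\le S$, put
\[
x_s=2^sx,\qquad n_s=4^{-s}n=\lambda^2/x_s^2,\qquad m_s=M(x_s),\qquad y_s=\log\bigl(x_s/\theta(n_s)\bigr).
\]
Since $\lambda\ge J(x_s)\ge\sigma(x_s)$, we have $1\le m_s\le n_s$ and $y_s\ge0$. Moreover, $\Pi(n_s,\lambda)=N(x_s)e^{-py_s}$. Define $t$ by
\[
e^{-t}=\max\Bigl\{e^{-\lambda^2/\sigma(\delta)^2},\ \max_{s\le S}2^{-\kappa s}\Pi(n_s,\lambda)\Bigr\}.
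\]
We may assume $t\ge0$. By definition,
\begin{equation}\label{eq:t}
\sigma(\delta)\sqrt t\le\lambda,\qquad t+\log N(x_s)\le py_s+s.
\end{equation}
It suffices to show that $\sqrt n\,\omega_n(\delta)\lesssim nx$ outside an event of probability $\lesssim e^{-t}$.

Put $\bar s=(2s+1)\wedge S$, $H_s=t+\sum_{r=s}^{\bar s}H(x_r)$, and $c_s=(m_sH_s/n_s)^{1/2}$. By \eqref{eq:sigma} and \eqref{eq:t},
\[
\lambda\sum_sc_s=\sum_s\sigma(x_s)\sqrt{H_s}\lesssim\sigma(\delta)\sqrt t+\sum_r\sigma(x_r)\sqrt{H(x_r)}\le\lambda+2J(\delta)\le3\lambda.
\]
Define weights and truncation levels by
\[
w_s=2^{-\kappa s}+\sum_{r=0}^S2^{-\kappa|r-s|}c_r,\qquad T_s=\frac{x_s^2}{xw_s}.
\]
Then $\sum_sw_s\lesssim1$ and $2T_s\le T_{s+1}\le8T_s$. Also $T_S\gtrsim1$, because $x_S^2\ge\delta^2/4\ge x/4$. Since $w_s\ge c_s$,
\begin{equation}\label{eq:budget}
\max\bigl\{T_sm_sH_s,\ x_s\sqrt{nm_sH_s}\bigr\}\le nxw_s=nx_s^2/T_s.
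\end{equation}

For each $f\in\F$ and each level $s$, select a bracket $[l_s,u_s]\ni f$ from the cover at width $x_s$. The brackets at levels $s,\dots,\bar s$ can be selected in at most $\exp((1+\log A)H_s)$ ways, and
\[
\sum_se^{-H_s}\le e^{-t}\sum_se^{-\min\{s+2,\,S-s+1\}}\lesssim e^{-t}.
\]
Suppose a bound at level $s$ involves only these brackets, for one or two functions, and fails with probability at most $2e^{-C'H_s}$ for a large enough constant $C'$. It then holds simultaneously for all functions and all $s$ outside an event of probability $\lesssim e^{-t}$. I call any bound with this last property \emph{uniform}.

\emph{Step 2: A chain with finite memory.} Put $V_s=u_s^{[m_s]}$ and $W_s=u_s^{[m_s]}-l_s^{[m_s]}\in[0,1]$. For $s<S$, put
\[
D_s=V_s-V_{s+1},\qquad\bar D_s=(D_s\wedge T_s)\vee(-T_s),\qquad G_s=(|D_s|+W_s+W_{s+1})\wedge T_s.
\]
These sequences have memory $m_s$, and $|\bar D_s|\le G_s$. By \eqref{eq:approx}, the $L^2$ norms of $f-V_s$, $W_s$, $D_s$, and $G_s$ are $\lesssim x_s$. Define
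\[
\tilde f=V_S+\sum_{s<S}\bar D_s.
\]
Since $|D_s-\bar D_s|\le D_s^2/T_s$,
\begin{equation}\label{eq:mean}
\E|f-\tilde f|\le\E|f-V_0|+\sum_{s<S}\E D_s^2/T_s\lesssim x.
\end{equation}

Lemma~\ref{lem:bern} and \eqref{eq:budget} give $|\sum_i(\bar D_s-\E\bar D_s)|\lesssim nxw_s$ uniformly. If $\rho(f-g)\le\delta$, the difference between the sequences $V_S$ belonging to $f$ and to $g$ has $L^2$ norm $\lesssim x_S$ and is bounded by $1\lesssim T_S$. The same bound therefore applies to it with $s=S$. Hence, uniformly over such pairs,
\begin{equation}\label{eq:chain}
\Bigl|\sum_i\bigl(\tilde f-\tilde g-\E(\tilde f-\tilde g)\bigr)\Bigr|\lesssim nx.
\end{equation}
The sequence $G_s^2$ is bounded by $T_s^2$ and has $L^2$ norm $\lesssim T_sx_s$. Another application of Lemma~\ref{lem:bern} and \eqref{eq:budget} gives, uniformly,
\begin{equation}\label{eq:sq}
\sum_iG_s^2\lesssim nx_s^2.
\end{equation}
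In view of \eqref{eq:mean} and \eqref{eq:chain}, it remains to prove that $\sum_i|f-\tilde f|\lesssim nx$ uniformly.

\emph{Step 3: Times at which the approximation fails.} Put $\tau_s=2^{\mu s}x_s$ and $L_{sj}=n_s\wedge M(4^{-j}x_s)$. Then $L_{s0}=m_s$, and $L_{sj}=n_s$ for large $j$. For $h\in\{l_s,u_s\}$, write
\[
h-h^{[m_s]}=\bigl(h-h^{[n_s]}\bigr)+\sum_{j\ge1}\bigl(h^{[L_{sj}]}-h^{[L_{s,j-1}]}\bigr).
\]
The $j$th term of the sum vanishes if $L_{s,j-1}=n_s$. Otherwise its $L^p$ norm is $\lesssim4^{-j}x_s$ by \eqref{eq:approx}. Let $E_{sj}(i)$ be the event that, at time $i$, this term exceeds $2^{-j}\tau_s$ in absolute value for at least one of the two endpoints. Its indicator has memory $L_{sj}$, and
\begin{equation}\label{eq:prob}
\Pb(E_{sj}(i))\lesssim2^{-p\mu s-pj}.
\end{equation}
Let $B_s'$ be the set of $i\in\{1,\dots,n\}$ for which some $E_{sj}(i)$ occurs. Let $B_s''$ be the set of those $i$ at which $|h-h^{[n_s]}|>\tau_s$ for at least one endpoint. Outside $B_s=B_s'\cup B_s''$, both endpoints satisfy $|h-h^{[m_s]}|\le2\tau_s$. Therefore
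\begin{equation}\label{eq:good}
|f-V_s|\le W_s+2\tau_s\qquad\text{at all times }i\notin B_s.
\end{equation}

By Markov's inequality and \eqref{eq:approx},
\[
\Pb\bigl(|B_s''|>4^{-\kappa s}n_s\bigr)\lesssim4^{(1+\kappa)s}\bigl(\theta(n_s)/\tau_s\bigr)^p\le2^{-2\kappa s}e^{-py_s}.
\]
The sum over the brackets at level $s$ is $\lesssim2^{-2\kappa s}\Pi(n_s,\lambda)\le2^{-\kappa s}e^{-t}$. Thus, uniformly,
\begin{equation}\label{eq:B2}
|B_s''|\le4^{-\kappa s}n_s.
\end{equation}

To treat $B_s'$ we need a bound on the windows $L_{sj}$. Because $\log\theta$ is convex, so is $y\mapsto M(x_se^{-y})$. This function equals $m_s$ at $0$ and $n_s$ at $y_s$. Hence $(L_{sj}-m_s)y_s\le n_sj\log4$ when $j\log4\le y_s$. The same inequality holds for the other $j$ because $L_{sj}\le n_s$. Put $H_s^\circ=t+H(x_s)+s$. By \eqref{eq:t}, $H_s^\circ\le1+2s+py_s$. Also $m_sH_s^\circ\le n_sw_s^2+sn_s$. Together these bounds give
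\begin{equation}\label{eq:window}
L_{sj}H_s^\circ\lesssim(s+j)n_s,\qquad j\ge1.
\end{equation}

Apply Lemma~\ref{lem:slow}(i) with $\eta=cH_s^\circ/n_s$. By \eqref{eq:window}, a small constant $c>0$ ensures that $e^{2\eta L_{sj}}\le2^{\kappa(s+j)}$. Then \eqref{eq:prob} gives $\log\E e^{\eta|B_s'|}\lesssim n\eta4^{-s}=cH_s^\circ$. So $\Pb(|B_s'|>C'n_s)\le e^{-H_s^\circ}$ for a large constant $C'$. The sum over the brackets at level $s$ is $\lesssim e^{-t-s}$. Thus, uniformly,
\begin{equation}\label{eq:B1}
|B_s'|\lesssim n_s.
\end{equation}

\emph{Step 4: The size of the chain at those times.} I claim that, uniformly for $s<S$,
\begin{equation}\label{eq:local}
\sum_{i\in B_s\cup\dots\cup B_S}G_{s,i}\lesssim nxw_s.
\end{equation}
First consider $B=B_s'\cup\dots\cup B_{\bar s}'$. Since $L_{rj}\le L_{sj}$ for $r\ge s$, the events $E_j(i)=\bigcup_{r=s}^{\bar s}E_{rj}(i)$ have memory $L_{sj}$. By \eqref{eq:prob}, their probabilities $\pi_j$ satisfy $\pi_j^{1/q}\lesssim2^{-(1+\kappa)s-j}$. Apply Lemma~\ref{lem:slow}(ii) to $G_s$ with $\eta=cH_s/(nxw_s)$. For $c\le1$, \eqref{eq:budget} gives $\eta T_sm_s\le1$. Since $H_s\le(s+2)H_s^\circ$ and $w_s\ge2^{-\kappa s}$, \eqref{eq:window} gives
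\[
\eta L_{sj}x_s\lesssim c(s+2)(s+j)2^{-(1-\kappa)s}\lesssim cj.
\]
For a small constant $c$, the exponential factor in the lemma is therefore at most $2^{j/2}$, and
\[
\log\E\exp\Bigl(\eta\sum_{i\in B}G_{s,i}\Bigr)\lesssim n\eta x_s2^{-(1+\kappa)s}\le cH_s.
\]
Markov's inequality now gives $\sum_{i\in B}G_{s,i}\lesssim nxw_s$ uniformly.

The other times in \eqref{eq:local} belong to $B_r''$ for some $r\ge s$ or to $B_r'$ for some $r>2s+1$. By \eqref{eq:B2} and \eqref{eq:B1}, their number is $\lesssim4^{-\kappa s}n_s$. By the Cauchy--Schwarz inequality and \eqref{eq:sq}, they contribute at most a constant times
\[
(4^{-\kappa s}n_s\cdot nx_s^2)^{1/2}=nx2^{-\kappa s}\le nxw_s.
\]
This proves \eqref{eq:local}.

\emph{Step 5: Conclusion.} Fix $f$ and a time $i$. Say that level $s$ fails if $i\in B_s$, or if $s<S$ and $G_s=T_s$. If no level fails, then $\tilde f=V_0$, and \eqref{eq:good} gives $|f-\tilde f|\le G_0+2x$. Otherwise let $k$ be the highest level that fails. If $k=S$, use $|f-\tilde f|\le1+\sum_{s<S}G_s$. If $k<S$, then $\tilde f=V_{k+1}+\sum_{s\le k}\bar D_s$, and \eqref{eq:good} gives
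\[
|f-\tilde f|\le W_{k+1}+2\tau_{k+1}+\sum_{s\le k}G_s.
\]
When $G_k<T_k$, we have $i\in B_k$ and $W_{k+1}\le G_k$. When $G_k=T_k$, the right-hand side is $\lesssim T_k=G_k^2/T_k$. Indeed, $\sum_{s\le k}T_s\le2T_k$ and $\tau_{k+1}\lesssim T_{k+1}$, while $W_{k+1}\le T_{k+1}$ if $k+1<S$ and $W_S\le1\lesssim T_S$. In every case,
\[
|f-\tilde f|\lesssim x+G_0+1_{B_S}+\sum_{s<S}\Bigl(\frac{G_s^2}{T_s}+\tau_s1_{B_s}+G_s1_{B_s\cup\dots\cup B_S}\Bigr).
\]

Now sum over $i$. By \eqref{eq:sq}, $\sum_iG_0\lesssim nx$ and $\sum_iG_s^2/T_s\lesssim nxw_s$. By \eqref{eq:B2} and \eqref{eq:B1}, $|B_S|\lesssim n_S\le4nx$ and $\tau_s|B_s|\lesssim2^{-(1-\mu)s}nx$. The last term is covered by \eqref{eq:local}. Since $\sum_sw_s\lesssim1$ and $\mu<1$, we obtain $\sum_i|f-\tilde f|\lesssim nx$ uniformly. All exceptional events involve finitely many brackets, so they are measurable.
\end{proof}

The first lemma is standard; the splitting device is due to Hoeffding (1963).

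\begin{lemma}\label{lem:bern}
Let $(Y_i)$ have memory $m$, let $|Y_i|\le T$, and put $\bar m=\lceil m\rceil$. For every finite $I\subset\mathbb Z$ and real $\eta$,
\begin{equation}\label{eq:hoef}
\E\exp\Bigl(\eta\sum_{i\in I}Y_i\Bigr)\le\bigl(\E e^{\eta\bar mY_0}\bigr)^{|I|/\bar m}.
\end{equation}
For every $z>0$, with probability at least $1-2e^{-z}$,
\[
\Bigl|\sum_i(Y_i-\E Y_0)\Bigr|\lesssim\|Y_0\|_2\sqrt{nmz}+Tmz.
\]
\end{lemma}

\begin{proof}
Split $I$ into residue classes modulo $\bar m$. The variables within a class are iid, so H\"older's inequality gives \eqref{eq:hoef}. Apply \eqref{eq:hoef} to $Y_i-\E Y_0$ and use $e^u\le1+u+u^2$ for $|u|\le1$. The logarithm of the moment generating function of the centered sum is then at most $n\bar m\eta^2\|Y_0\|_2^2$ for $|\eta|\le1/(2T\bar m)$. Optimizing the exponential Markov inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:slow}
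For $j\ge1$, let $(E_j(i))_{i\in\mathbb Z}$ be events of probability $\pi_j$ whose indicators have memory $L_j$. Let $B$ be the set of $i\in\{1,\dots,n\}$ for which some $E_j(i)$ occurs, and let $\eta>0$.
\begin{enumerate}
\item[(i)] We have $\log\E e^{\eta|B|}\le n\eta\sum_j\pi_je^{2\eta L_j}$.
\item[(ii)] Let $(G_i)$ have memory $m\le\inf_jL_j$, with $0\le G_i\le T$ and $\eta Tm\le1$. For each $q>2$ there is a constant $C_q$, depending only on $q$, such that
\[
\log\E\exp\Bigl(\eta\sum_{i\in B}G_i\Bigr)\le C_qn\eta\|G_0\|_2\sum_j\pi_j^{1/q}\exp\bigl(C_q\eta L_j\|G_0\|_2\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For part (i), take $G_i=T=m=1$ in the following argument. Put $Z_i=\exp(\eta\sum_{k\in B,\,k\le i}G_k)$, so that $Z_i=1$ for $i\le0$. This sequence is nondecreasing, and $Z_i$ depends only on innovations up to time $i$. Since $1-e^{-u}\le u$,
\[
Z_i-Z_{i-1}\le\eta\sum_jG_i1_{E_j(i)}Z_i.
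\]
With $\ell_j=\lceil L_j\rceil$ and $\bar m=\lceil m\rceil$, we have
\[
Z_i\le Z_{i-\ell_j}\,e^{\eta T(\bar m-1)}F_{ij},\qquad\text{where }F_{ij}=\exp\Bigl(\eta\sum_{k=i-\ell_j+\bar m}^iG_k\Bigr).
\]
The product $G_i1_{E_j(i)}F_{ij}$ depends only on the innovations in $(i-\ell_j,i]$, so it is independent of $Z_{i-\ell_j}$. Since $\E Z_{i-\ell_j}\le\E Z_{i-1}$, we obtain $\E Z_i\le(1+\Gamma)\E Z_{i-1}$, where
\[
\Gamma=\eta e^{\eta T(\bar m-1)}\sum_j\E\bigl(G_01_{E_j(0)}F_{0j}\bigr).
\]
Hence $\log\E Z_n\le n\Gamma$. Part (i) follows because $F_{0j}=e^{\eta\ell_j}$ in that case.

For part (ii), note that $e^{\eta T(\bar m-1)}\le e$, and define $q'$ by $1/q+1/q'=1/2$. H\"older's inequality bounds the $j$th expectation in $\Gamma$ by $\|G_0\|_2\pi_j^{1/q}\|F_{0j}\|_{q'}$. By \eqref{eq:hoef} and the inequality $e^u\le1+e^{2q'}u$ on $[0,2q']$, we have $\|F_{0j}\|_{q'}\le\exp(e^{2q'}\eta\ell_j\E G_0)$.
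\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ind}]
Suppose first that $2ap>\max\{Q,p+v\}$, and fix $q$ strictly between these two numbers. Then $q>2$ and $a':=\min\{a,ap/2\}>1/2$. Put $\gamma=1-1/(2a')$. By boundedness, the endpoints have $L^2$ coupling coefficients $\lesssim m^{-a'}$.

For each $f$ and $k\ge1$, select a bracket $[l_k,u_k]\ni f$ of $L^1$ width at most $2^{-k}$. Put $U_k=\min_{j\le k}u_j$ and $L_k=\max_{j\le k}l_j$. Let $\mathcal G_k$ collect all $U_j$ and $L_j$ with $j\le k$ as $f$ varies, and let $\mathcal H_k=\mathcal G_k-\mathcal G_k$. Then $\log|\mathcal H_k|\lesssim k^2$, and the members of $\mathcal H_k$ have $L^2$ coupling coefficients $\lesssim km^{-a'}$.

From now on $m$ ranges over powers of two. For $i$ in a block $(rm,(r+1)m]$, obtain $\xi_i^m$ from $\xi_i$ by redrawing the innovations up to time $(r-1)m$. Use a fresh independent copy for each pair $(m,r)$. Define
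\[
D_m=\sup_{g\in\bigcup_k\mathcal G_k}\sum_{i=1}^m|g(\xi_i)-g(\xi_i^m)|,\qquad d_m=1+\max_{m'\le m}\|D_{m'}\|_q.
\]

\emph{Step 1: One time scale.} Let $n\ge2$, $\ell=\lceil\log_2n\rceil$, and $m\le2^\ell$. Put $S_1h=\sum_i(h(\xi_i^1)-\E h(\xi_0))$ and $S_mh=\sum_i(h(\xi_i^m)-h(\xi_i^{m/2}))$ for $m\ge2$. Then $S_mh$ is a sum of $\lceil n/m\rceil$ centered block sums $X_I(h)$. The odd-numbered ones are independent, and so are the even-numbered ones. For $h\in\mathcal H_k$,
\[
\sum_I\E X_I(h)^2\lesssim k^2n\,s_m(\rho(h))^2,\qquad\text{where }s_m(r)=\sqrt m\,\min\{r,m^{-a'}\}.
\]
Note that $\sum_ms_m(r)\lesssim r^\gamma$. The envelope $\Delta_I=\max_{h\in\mathcal H_\ell}|X_I(h)|$ satisfies $\Delta_I\le2m$ and $\|\Delta_I\|_q\lesssim d_m$.

Apply Bernstein's inequality to the $X_I(h)$ truncated to $[-z,z]$, for all $h\in\mathcal H_\ell$ and $z\in\{1,2,4,\dots,2m\}$. Outside an event of probability at most $n^{-q}$, all the centered sums are $\lesssim\ell^2(\sqrt n\,s_m(\rho(h))+z)$ in absolute value. Use the smallest such $z$ that exceeds both $\max_I\Delta_I$ and $(\sum_I\E\Delta_I^q)^{1/q}$, or $z=2m$ if there is none. No observed block sum is truncated at this level. The centering is at most $z^{1-q}\sum_I\E\Delta_I^q\le z$ in the first case and is zero in the second. Since $|S_mh|\le2n$ always, there are random variables $\Xi_m$ with
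\begin{equation}\label{eq:scale}
|S_mh|\lesssim\ell^2\sqrt n\,s_m(\rho(h))+\Xi_m\quad(h\in\mathcal H_\ell),\qquad\|\Xi_m\|_q\lesssim\ell^2(n/m)^{1/q}d_m.
\end{equation}

\emph{Step 2: Induction over scales.} Choose $0<\epsilon<\min\{\gamma/8,\,1/2-1/q\}$ with $(1-\epsilon)ap\ge q(1/2+\epsilon)$. I claim that $d_m\lesssim m^{1/2-\epsilon}$. Let $n=2^\ell$, and let $m_1$ be the largest power of two not exceeding $n^{1-\epsilon}$. Put
\[
R_k=\sum_{j\le k}\max_h\sum_i\bigl(|h(\xi_i)-h(\xi_i^n)|+|h(\xi_i)-h(\xi_i^{m_1})|\bigr),
\]
where the maximum is over the endpoints of the cover at width $2^{-j}$. Then $\|R_k\|_p\lesssim2^{kv/p}nm_1^{-a}$.

Each $g$ in the definition of $D_n$ either belongs to $\mathcal G_k$ or lies in one of the brackets $[L_k,U_k]$. Since $\rho(U_k-L_k)\le2^{-k/2}$, \eqref{eq:scale} gives, for $1\le k\le\ell$,
\begin{align*}
D_n&\le2R_k+\max_f\sum_i(U_k-L_k)(\xi_i^{m_1})\\
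&\lesssim R_k+n2^{-k}+\ell^2\sqrt n\,2^{-\gamma k/2}+\sum_{m\le m_1}\Xi_m.
\end{align*}
The third term is $\lesssim n2^{-k}$ if $2^{-k}\ge n^{-1/4}$, and $\lesssim n^{1/2-\epsilon}$ otherwise. Take the largest $k\in\{0,\dots,\ell\}$ such that $R_j\le n2^{-j}$ for all $1\le j\le k$. If $k=0$, use $D_n\le n$ in place of the display. For this random $k$,
\[
\E(n2^{-k})^q\lesssim1+\sum_j(n2^{-j})^q\,\Pb(R_j>n2^{-j})\lesssim1+n^qm_1^{-ap}\lesssim n^{q(1/2-\epsilon)},
\]
where the second step uses $q>p+v$. Consequently,
\[
\frac{\|D_n\|_q}{n^{1/2-\epsilon}}\lesssim1+\ell^2\Bigl(\frac{m_1}n\Bigr)^{1/2-\epsilon-1/q}\max_{m<n}\frac{d_m}{m^{1/2-\epsilon}}.
\]
The coefficient of the maximum tends to zero, so the claim follows by induction.

\emph{Step 3: Chaining.} For general $n$, let $m_0$ be a power of two of order $n^{1/4}$, and let $\tilde\nu_n$ be the empirical process of $(\xi_i^{m_0})$. For $h\in\mathcal H_\ell$,
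\[
\sqrt n\,|\nu_nh-\tilde\nu_nh|\le2D_{2^\ell}+\sum_{m_0<m\le2^\ell}|S_mh|.
\]
Step 2 and \eqref{eq:scale} therefore give
\[
\Bigl\|\max_{h\in\mathcal H_\ell}|\nu_nh-\tilde\nu_nh|\Bigr\|_q\lesssim\ell^2\bigl(n^{-\epsilon}+m_0^{1/2-a'}\bigr)\to0.
\]
Bernstein's inequality with the bound $|X_I|\le2m$, summed over $m\le m_0$, gives
\[
\Bigl\|\max_{h\in\mathcal H_j:\,\rho(h)\le r}|\tilde\nu_nh|\Bigr\|_q\lesssim j^2(r^\gamma+n^{-1/4}).
\]
With superscripts marking the function to which a bracket belongs, we have $\nu_n(f-g)\le\nu_n(U_\ell^f-L_\ell^g)+2n^{-1/2}$. Fix $k$ and let $\rho(f-g)\le2^{-k/2}$. Write $U_\ell^f-L_\ell^g$ as $U_k^f-L_k^g$ plus the increments of $U_j^f$ and $-L_j^g$ for $k<j\le\ell$. The terms at level $j$ lie in $\mathcal H_j$ and have $\rho$-norm $\lesssim2^{-j/2}$. Hence
\[
\limsup_{n\to\infty}\bigl(\E^*\omega_n(2^{-k/2})^q\bigr)^{1/q}\lesssim\sum_{j\ge k}j^22^{-\gamma j/2}.
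\]
The right-hand side vanishes as $k\to\infty$, which proves \eqref{eq:strong}.

\emph{Necessity.} If the condition fails, increase $a$ until $2ap=\max\{Q,p+v\}$. This only strengthens the assumption, and now $a>1/2$. Then \eqref{eq:R0} fails if $Q\le p+v$, and \eqref{eq:RQ} fails if $Q>p+v$. The second construction in the proof of Theorem~\ref{thm:main}(ii) applies for every $p\ge1$, since its brackets have $L^p$ width, and hence $L^1$ width, at most $x$.

For $p=1$, add independent uniform variables $V_i$ to the innovations and to $\xi_i$. Replace the factor $z_{kj}$ in $f_{kj}(\xi_i)$ by $1\{V_i\le z_{kj}\}$, and the bracket $[0,x]$ by $[0,1\{V_i\le x\}]$. All $L^1$ bounds are unchanged. Condition on the $\zeta$ variables and take the index $j$ that attains the maximum in \eqref{eq:lower}. Since $n_kz_{kj}\ge\lambda\sqrt{n_k}\to\infty$, Chebyshev's inequality gives $\omega_{n_k}(\delta)\ge W_k/2$ with conditional probability at least $1/2$ for large $k$. Both lower bounds therefore persist for this class of indicators.
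\end{proof}

\end{document}
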